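# When Memorization Can Be Undone: Probability Estimation with Kernels and Infinitely Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with the cross-entropy loss on uncertain outcomes can memorize them, and its predicted probabilities then collapse to 0 and 1. We ask whether the true probabilities can still be read from the collapsed model. We answer this question for gradient descent with a bounded kernel, as the sample size $n$ grows. We assume that the least eigenvalue of the Gram matrix is bounded below, that the true probabilities can be approximated with parameters of norm $o(\sqrt n)$, and that their limiting distribution has a density. Under these assumptions, some monotone recalibration of the fully trained model is consistent **if and only if**, for every $\varepsilon>0$, only $o(n)$ eigenvalues of the kernel exceed $\varepsilon/n$. When this holds, it suffices to divide the logits by the logarithm of the training time and replace softmax by sparsemax. The result allows any fixed number of outcomes and needs no moment assumptions on the eigenfunctions. For two outcomes, under the spectral condition and a stronger approximation assumption, we also find in closed form how memorization distorts the probabilities, and we invert the distortion at every iteration of the memorization stage. For infinitely wide deep ReLU networks in the kernel regime, on a latent-variable model with $d$ nuisance dimensions and $n$ polynomially bounded in $d$, recovery fails exactly when $n$ is of the order of an integer power of $d$.

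## 1 Introduction

A model has been trained for too long on records of who survived and who did not. It now gives every new patient a survival probability near 0 or 1. *Has it lost the true probabilities, or does it only report them on the wrong scale? If the scale is wrong, what is the right one?*

Liu et al. (2022) identified this collapse as a central obstacle to probability estimation with neural networks. For a high-dimensional logistic model, they proved that the error decreases during the first iterations of gradient descent, and that the predictions eventually collapse if the dimension is large enough. Their remedy starts from an early-stopped model. Their analysis does not describe the iterations in between, and it does not say what information survives the collapse. They also name problems with several uncertain outcomes as a direction for future work.

The goal of this work is to determine when memorization destroys probability estimates and when it only re-encodes them. We study gradient descent with a fixed bounded kernel, the standard description of infinitely wide networks in the kernel regime. Throughout, we assume that the Gram matrix has its least eigenvalue bounded below and that the true probabilities can be approximated at small norm. Our contributions are the following:

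- We give a necessary and sufficient spectral condition for a monotone recalibration of the fully trained model to be consistent. Necessity assumes that the true probabilities have a limiting density. It applies even to recalibration maps chosen with full knowledge of the distribution.
- Under this condition, we show that memorization turns cross-entropy training into Brier-score minimization, and the correct output map becomes sparsemax. This holds for any fixed number of outcomes and requires no held-out data.
- For two outcomes, under the same condition and a stronger approximation assumption, we solve the memorization stage in closed form. The test logit is an explicit increasing function of the true probability. The kernel and the input distribution affect only the speed at which this function changes.
- We determine when the condition holds for infinitely wide deep ReLU networks on a latent-variable model with polynomially many samples.

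## 2 Problem Formulation

The data are $n$ i.i.d. pairs $(x_i,y_i)$, with outcomes $y_i\in\{1,\dots,K\}$. The vector $p(x)$ of conditional probabilities lies in the simplex $\Delta$. The number $K$ is fixed, while the distribution and the kernel may depend on $n$.

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ takes values in a separable Hilbert space $\mathbb H$ and $k(x,x)\le1$. A parameter $\theta\in\mathbb H^K$ defines logits $f_\theta(x)=(\langle\theta^l,\phi(x)\rangle)_{l\le K}$. We run gradient descent with a fixed step $\eta\in(0,1]$:

$$
L(\theta)=-\frac1n\sum_{i=1}^n\log\operatorname{softmax}(f_\theta(x_i))_{y_i},\qquad \theta_{t+1}=\theta_t-\eta\nabla L(\theta_t),\qquad\theta_0=0 .
$$

Write $f_t=f_{\theta_t}$ and $\tau_t=\eta t/n$. Individual outcomes start to be memorized when $\tau_t$ is of order one.

We call a function $g$ *learnable* if there are $w_n\in\mathbb H$ with $\|w_n\|^2=o(n)$ and $\mathbb E(\langle w_n,\phi(x)\rangle-g(x))^2\to0$. We use three assumptions.

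- **(A1)** With probability tending to one, the Gram matrix $G=(k(x_i,x_j))$ satisfies $G\succeq c_0I$, for a constant $c_0\in(0,1]$.
- **(A2)** Each coordinate of $p$ is learnable.
- **(A3)** The law of $p(x)$ converges weakly to a law with a density on $\Delta$.

By (A1), the model can memorize any outcomes with a parameter of squared norm $O(n)$. By (A2), representing the true probabilities is cheaper than that. Assumption (A3) is used only for the impossibility result.

On the event in (A1), the limit $f_\infty=\lim_{t\to\infty}f_t/\log t$ exists (Appendix B). We call it the *fully trained model*.

## 3 Evaluation Metrics

**Error against the true probabilities.** As in Liu et al. (2022), we evaluate an estimate $\hat p$ by

$$\mathrm{MSE}_p(\hat p)=\mathbb E_x\|\hat p(x)-p(x)\|^2 ,$$

where $x$ is a fresh input. This is the excess Brier score. The estimate is *consistent* if $\mathrm{MSE}_p\to0$ in probability. Consistency is stronger than calibration, which a constant prediction can achieve.

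**Error after recalibration.** A map $\Lambda$ from logit vectors with zero sum to $\Delta$ is *monotone* if $\langle\Lambda(z)-\Lambda(z'),z-z'\rangle\ge0$ for all $z,z'$. Temperature scaling is monotone. For $K=2$, the class contains every nondecreasing function of the logit, including isotonic regression and Platt scaling with positive slope. Another example is *sparsemax* (Martins & Astudillo, 2016), the Euclidean projection onto $\Delta$, which we denote by $\operatorname{spm}$.

**Definition 3.1.** Memorization is *reversible* if there are monotone maps $\Lambda_n$, which may depend on the data and on the distribution, such that $\Lambda_n\circ f_\infty$ is consistent.

## 4 Early Learning and Memorization

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E\,\phi(x)\otimes\phi(x)$. The deciding condition is

$$
\#\{j:\lambda_j\ge\varepsilon/n\}=o(n)\quad\text{for every }\varepsilon>0. \tag{S}
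$$

**Theorem 4.1 (Informal).** *Under (A1)–(A3), memorization is reversible if and only if (S) holds. In that case $\operatorname{spm}(f_\infty)$ is consistent.*

Precise statements are in Appendix A. The theorem says that one fixed map succeeds whenever any monotone map does. It also identifies a loss caused by training too long: for two outcomes, if continuous functions of $p$ are learnable, a suitably early-stopped model is consistent whether or not (S) holds (Remark D.2).

Under (S), the features split as

$$
\phi=(\phi_0,\xi),\qquad \dim\phi_0=o(n),\qquad\|\mathbb E\,\xi\otimes\xi\|_{\rm op}=o(1/n). \tag{1}
$$

The first part generalizes but is too small to memorize. The second part memorizes but is invisible on fresh inputs. We show that the squared norm needed to finish memorizing is at least a weighted Brier score of the sparsemax of the first part, up to lower-order terms. Gradient descent minimizes this norm, so it minimizes the Brier score.

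When (S) fails, order $n$ directions have eigenvalues of order $1/n$. These directions make memorization cheaper, so the fully trained model uses them. They are also visible on fresh inputs, where they add noise that no monotone map removes.

## 5 Undoing Memorization at Every Iteration

Let $K=2$. We write $y\in\{0,1\}$, $p=\mathbb P(y=1\mid x)$ and $\bar p=1-p$. Let $F_t$ be the difference of the two logits, so that the model predicts $\sigma(F_t)$, where $\sigma$ is the sigmoid.

For $s\ge0$ and $p\in(0,1)$, let $\omega=\omega(s,p)\ge0$ be the solution of

$$
s=2\omega+\bar p\log(1+\omega/p)+p\log(1+\omega/\bar p), \tag{2}
$$

and define

$$
\Psi_s(p)=\log\frac p{\bar p}+p\log(1+\omega/p)-\bar p\log(1+\omega/\bar p). \tag{3}
$$

Let $\gamma(x)\approx\|\xi(x)\|^2$ be the *memorization rate* of the input $x$, defined precisely in Appendix A.

**Theorem 5.1 (Informal).** *Assume (A1), (S), and that continuous functions of $(p,\gamma)$ are learnable. Put $s=2\gamma(x)\tau_t$. When $\tau_t$ is of order one, the model predicts*

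$$
\frac{p(x_i)+\omega y_i}{1+\omega}\ \text{ on a training input},\qquad \sigma\big(\Psi_s(p(x))\big)\ \text{ on a fresh input}.
$$

*The function $\Psi_s$ is invertible. For any $\tau_*>0$, the estimate $\Psi_s^{-1}(F_t(x))$ is consistent uniformly over all iterations with $\tau_t\ge\tau_*$.*

Lemma D.1 shows that

$$
\partial_s\Psi_s(p)=\frac{(2p-1)\,\omega}{(1+\omega)(1+2\omega)} .
$$

This identity has four consequences for the limiting predictions.

- **Early learning.** Since $\omega\le s/2$, the test logit differs from the true logit by at most $s^2/4$. Training predictions move at first order in $s$. A gap between training and test predictions therefore appears before miscalibration does.
- **Overconfidence.** Every probability other than $1/2$ is pushed steadily toward the nearer endpoint. A true probability of $0.75$ is reported as about $0.79$ at $s=3.4$, $0.90$ at $s=23$, and $0.96$ at $s=206$.
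- **Collapse.** As $s\to\infty$, $\Psi_s(p)/\log s\to2p-1$. The normalized logit becomes linear in the probability.
- **Platt scaling has the wrong form.** For $s>0$, the function $\Psi_s(p)-\log(p/\bar p)$ is bounded and nonconstant. Hence $\Psi_s$ is not an affine function of the true logit.

## 6 Related Work

**Early stopping and recalibration.** Ji et al. (2021) prove consistency of early-stopped shallow networks. Wu et al. (2025) prove it for Gaussian logistic regression, and show that the raw predictions at convergence are miscalibrated. Bai et al. (2021), Clarté et al. (2023) and Li & Sur (2025) analyze calibration of linear models in the proportional regime. Berta et al. (2025) argue that the error remaining after recalibration should guide stopping. Theorem 4.1 determines, in our setting, when monotone recalibration removes all of the error at the end of training.

**Benign overfitting in regression.** Bartlett et al. (2020) characterize benign least-squares interpolation by effective ranks, for features with independent sub-Gaussian coordinates. Mei et al. (2022) treat kernels under a spectral gap and hypercontractivity, and Barzilai & Shamir (2024) give upper bounds under weaker assumptions. The splitting (1), and the idea that its second part acts as a diagonal matrix, come from this literature. So does the special role of integer powers of the dimension (Xiao et al., 2022).

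**Interpolating classifiers.** Soudry et al. (2018) show that logistic gradient descent converges in direction to the maximum-margin solution. The closest precursor of our positive result is Shamir (2022). For a fixed number of signal coordinates and nearly orthogonal remaining ones, he shows that this solution asymptotically minimizes a weighted squared hinge loss. The pointwise minimizer of that loss is $2p-1$ (Zhang, 2004), so his theorem anticipates our binary endpoint. Zhou et al. (2022) bound the squared hinge risk of an interpolant by its norm for Gaussian features. Muthukumar et al. (2021), Wang et al. (2021) and Kaushik et al. (2023) give conditions under which maximum-margin and least-squares interpolation coincide. To our knowledge, the converse for all monotone maps and the resulting equivalence are new. The links between sparsemax, margins and quadratic entropy are developed by Blondel et al. (2020).

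**Training dynamics.** Ghosh et al. (2022) and Boncoraglio & Zdeborová (2026) describe high-dimensional kernel gradient flow for the square loss, where the dynamics are linear. Hu et al. (2020) add one trainable variable per example to absorb label noise. Here the features $\xi$ play that role without being added. Plenk et al. (2026) study when cross-entropy training of a finite network stays in the kernel regime. We take the width limit first.

## 7 Results for Deep Networks

In the synthetic benchmark of Liu et al. (2022), the risk depends on one latent variable, age, and the rest of the image is a nuisance. We consider an analytical model with this structure:

$$
x=(\sqrt\nu\,z,\sqrt{1-\nu}\,\zeta),\qquad p(x)=\pi(z). \tag{4}
$$

Here $\nu\in(0,1)$ is fixed, $z$ has any fixed law on the unit sphere of $\mathbb R^r$, and $\pi$ is any fixed measurable function. The nuisance $\zeta$ is uniform on the unit sphere of $\mathbb R^d$, and $n\le d^{O(1)}$.

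**Corollary 7.1.** *In model (4), let $k$ be the neural tangent kernel (Jacot et al., 2018) of a fully connected, bias-free ReLU network with a fixed number of hidden layers, at least two. Normalize it so that $k(x,x)=1$, and write $k(x,x')=\kappa(\langle x,x'\rangle)$.*

*(a) If $\pi(z)$ has a density on $\Delta$, memorization is reversible if and only if, for every integer $j\ge1$, the sequence $n/d^j$ has no limit point in $(0,\infty)$.*

*(b) If $K=2$, $n/d^\ell\to\infty$ and $n/d^{\ell+1}\to0$ for an integer $\ell\ge0$, then Theorem 5.1 applies to every $\pi$, with the constant rate*

$$\gamma=1-\sum_{j\le\ell}\kappa^{(j)}(\nu)\frac{(1-\nu)^j}{j!}.$$

In the setting of (a), memorization is irreversible when $d$ is proportional to $n$, the scaling analyzed by Liu et al. It is reversible when $d\gg n$, and again when $d\ll n\ll d^2$.

## 8 Conclusion

Under (A1)–(A3), one spectral condition decides whether a collapsed kernel model can be recalibrated to the true probabilities. When it can, the recalibration is explicit. Our results are asymptotic and concern full-batch training with a fixed kernel, and we report no experiments. Networks that learn features, and inversion at intermediate times for more than two outcomes, are not covered.

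## A Analytical Model

We write $\hat{\mathbb E}$ for the average over the training set, $[a]_R$ for $a$ clipped to $[-R,R]$, and $e_y$ for the one-hot vector of $y$. The variables $\varsigma_i$ are independent random signs. Constants $C$ may change between lines and do not depend on $n$ or $t$.

A *splitting* is a feature map $(\phi_0,\xi)$ for $k$ that satisfies (1). The functions $f_t$ and the notion of learnability depend only on $k$, so we may use any splitting in place of $\phi$. A *memorization rate* is a function $\gamma$ with values in $[c,1]$, for a constant $c>0$, such that $\mathbb E|\gamma(x)-\|\xi(x)\|^2|\to0$ for some splitting. Lemma A.5 shows that one exists under (A1) and (S).

**Theorem A.1.** *Under (A1)–(A3), the following are equivalent: (i) condition (S) holds; (ii) $\operatorname{spm}(f_\infty)$ is consistent; (iii) memorization is reversible.*

The positive direction holds at large finite times too. Put $m_t=\log(e+\tau_t)$ and $r_t=\log(1+m_t)/m_t$.

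**Theorem A.2.** *Under (A1), (A2) and (S), there is $C=C(K,c_0)$ such that, simultaneously for all $t$,*

$$\mathrm{MSE}_p\big(\operatorname{spm}(f_t/m_t)\big)\le C\sqrt{r_t}+o_P(1),$$

*where the $o_P(1)$ term does not depend on $t$.*

**Theorem A.3.** *Let $K=2$, assume (A1) and (S), and let $\gamma$ be a memorization rate. Suppose that $g(p(x),\gamma(x))$ is learnable for every continuous $g$. Put $s=2\gamma(x)\tau_t$. For all $0<\tau_*<T<\infty$, the following quantities tend to zero in probability:*

$$
\sup_{\tau_*\le\tau_t\le T}\hat{\mathbb E}\Big(\sigma(F_t)-\frac{p+\omega(s,p)y}{1+\omega(s,p)}\Big)^2,\qquad
\sup_{\tau_*\le\tau_t\le T}\mathbb E_x\big(\sigma(F_t)-\sigma(\Psi_s(p))\big)^2,
$$

$$
\sup_{\tau_t\ge\tau_*}\mathbb E_x\big(\Psi_s^{-1}(F_t)-p\big)^2 .
$$

*At $p\in\{0,1\}$ we set $\omega=0$ and $\sigma(\Psi_s(p))=p$.*

We prove Theorem A.2 first, then Theorem A.1, then Theorem A.3. We use three standard facts.

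**Descent.** If $L$ is convex and $\beta$-smooth and $\eta\le1/\beta$, then $L(\theta_t)$ is nonincreasing and, for every $u$,

$$
\|\theta_{t+1}-u\|^2\le\|\theta_t-u\|^2+2\eta\big(L(u)-L(\theta_{t+1})\big). \tag{5}
$$

Our loss is $1$-smooth.

**Symmetrization and contraction** (Shalev-Shwartz & Ben-David, 2014, Ch. 26). For a class of functions $\psi$, we have $\mathbb E\sup(\hat{\mathbb E}-\mathbb E)\psi\le2\,\mathbb E\sup\frac1n\sum_i\varsigma_i\psi(x_i,y_i)$, and likewise for $\mathbb E-\hat{\mathbb E}$. For $1$-Lipschitz maps $\psi_i$ and a set of vectors $a$, we have $\mathbb E\sup\sum\varsigma_i\psi_i(a_i)\le\mathbb E\sup\sum\varsigma_ia_i$.

**Uniform convergence** (van der Vaart & Wellner, 1996, §2.6). Let $\mathcal H$ be a linear space of functions of dimension $D\ge1$. Under any probability measure, $\{[h]_R:h\in\mathcal H\}$ has an $L^2$ cover of radius $\varepsilon<R$ and size at most $(CR/\varepsilon)^{CD}$. The sets $\{|h|>R\}$ have VC dimension $O(D)$. Suppose that $\mathcal H$ is nonrandom and $D=o(n)$, and consider a bounded function of $(x,y)$ and of finitely many values $[h_j(x)]_R$, uniformly Lipschitz in those values. Its empirical and population means then differ by $o_P(1)$, uniformly over $h_j\in\mathcal H$. The function may also depend equicontinuously on a parameter in a compact interval.

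The next lemma replaces the moment assumptions usually used to show that a Gram matrix is nearly diagonal.

**Lemma A.4.** *Let $\xi_i$ be i.i.d., with $\|\xi_i\|\le1$ and $\|\mathbb E\,\xi\otimes\xi\|_{\rm op}\le\delta/n$, where $\delta\le1$. Then*

$$S=\sup_{a,b\in[-1,1]^n}\Big|\sum_{i\ne j}a_ib_j\langle\xi_i,\xi_j\rangle\Big|\quad\text{satisfies}\quad\mathbb ES\le40n\sqrt\delta .$$

*Proof.* If $I$ is a uniformly random set of indices, then $\sum_{i\ne j}=4\,\mathbb E_I\sum_{i\in I,j\notin I}$. Condition on $I$ and on $(\xi_i)_{i\in I}$, and let $v$ range over the vectors $\sum_{i\in I}a_i\xi_i$. Symmetrization and contraction give

$$
\mathbb E\sup_v\sum_{j\notin I}|\langle v,\xi_j\rangle|\le n\sup_v\mathbb E|\langle v,\xi\rangle|+2\,\mathbb E\sum_{i\in I}\Big|\sum_{j\notin I}\varsigma_j\langle\xi_i,\xi_j\rangle\Big|\le\sqrt{\delta n}\,\sup_v\|v\|+2n\sqrt\delta .
$$

Also $\|v\|^2\le n+S$. Hence $\mu=\mathbb ES/n$ satisfies

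$$\mu\le8\sqrt\delta+4\sqrt{\delta(1+\mu)}\le12\sqrt\delta+8\delta+\mu/2. \qquad\blacksquare$$

**Lemma A.5.** *Under (A1) and (S), there is a memorization rate with $c=c_0/2$. Every memorization rate satisfies, with $\gamma_i=\gamma(x_i)$ and $\xi_i=\xi(x_i)$,*

$$
\sup_{a,b\in[-1,1]^n}\Big|\Big\langle\sum_ia_i\xi_i,\sum_ib_i\xi_i\Big\rangle-\sum_i\gamma_ia_ib_i\Big|=o_P(n). \tag{6}
$$

*Proof.* Let $\phi_0$ be the projection of $\phi$ on the eigenvectors with $\lambda_j\ge\varepsilon_n/n$, and let $\xi$ be the remainder. If $\varepsilon_n\to0$ slowly enough, this is a splitting, with $D=\dim\phi_0=o(n)$.

Suppose that $N$ indices have $\|\xi_i\|^2<c_0/2$. The Gram matrix of these $\xi_i$ has trace at most $Nc_0/2$. On the event in (A1), it also has at least $N-D$ eigenvalues that are at least $c_0$. Thus $N\le2D$. It follows that $\mathbb P(\|\xi\|^2<c_0/2)\to0$, so $\gamma=\max(\|\xi\|^2,c_0/2)$ is a memorization rate.

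For (6), apply Lemma A.4 off the diagonal and Markov's inequality on it. ∎

## B Memorization Minimizes the Brier Score

Define the margin and the empirical hinge loss by

$$\operatorname{mar}(z,y)=z_y-\max_{l\ne y}z_l,\qquad H(\theta)=\hat{\mathbb E}\big(1-\operatorname{mar}(f_\theta(x),y)\big)_+ .$$

The function $H$ is convex.

**Lemma B.1.** *For $z,h\in\mathbb R^K$ and $q=\operatorname{spm}(h)$,*

$$\langle e_y-q,z-h\rangle\ge\|e_y-q\|^2-(1-\operatorname{mar}(z,y))_+ .$$

*Moreover, $q$ is a Lipschitz function of the clipped differences $[h_l-h_{l'}]_1$.*

*Proof.* First,

$$\langle e_y-q,z\rangle=\sum_lq_l(z_y-z_l)\ge1-q_y-(1-\operatorname{mar}(z,y))_+ .$$

The projection has the form $q_l=(h_l-b)_+$ for some $b$. Therefore $h_y\le q_y+b$ and $\langle q,h\rangle=\|q\|^2+b$, so $\langle e_y-q,h\rangle\le q_y-\|q\|^2$. Subtracting gives the inequality.

Since $b\ge\max_lh_l-1$ and sparsemax is shift invariant, replacing $h_l$ by $\min_{l'}[h_l-h_{l'}]_1$ leaves $q$ unchanged. ∎

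The next lemma is deterministic. Put $\bar\theta_t=\theta_t/m_t$.

**Lemma B.2.** *Suppose that $H(\theta^*)=0$ and $\|\theta^*\|^2\le Bn$.*

*(a) There is $B'=B'(B,K)$ such that $\|\bar\theta_t\|^2\le B'n$ and $H(\bar\theta_t)\le B'r_t$ for all $t$.*

*(b) Suppose also that $\langle\theta^*,\theta-\theta^*\rangle\ge-n(B''H(\theta)+\delta)$ whenever $\|\theta\|^2\le B'n$. Then $\|\bar\theta_t-\theta^*\|^2\le Cn(r_t+\delta)$, with $C=C(B,B'',K)$.*

*Proof.* (a) We have $L(m\theta^*)\le Ke^{-m}$ for $m\ge0$. Sum (5) with $u=m_t\theta^*$ to get

$$\|\theta_t-m_t\theta^*\|^2+2n\tau_tL(\theta_t)\le n(Bm_t^2+2K).$$

This gives the norm bound. Together with $L(\theta_t)\le\log K$, it also gives $L(\theta_t)\le Cm_t^2e^{-m_t}$.

Put $m'=m_t-2\log m_t\ge0$. For every real $a$,

$$(m'-a)_+\le\log(1+e^{m'-a})\le e^{m'}\log(1+e^{-a}).$$

The loss of an example with margin $a$ is at least $\log(1+e^{-a})$. Hence

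$$m_tH(\bar\theta_t)\le2\log m_t+e^{m'}L(\theta_t)\le C\log(1+m_t).$$

(b) Let $E_t=\theta_t-m_t\theta^*$ and $d_t=m_{t+1}-m_t$. Apply (5) with $u=m_t\theta^*$, and use $\theta_{t+1}-u=E_{t+1}+d_t\theta^*$:

$$\|E_{t+1}\|^2\le\|E_t\|^2+2\eta Ke^{-m_t}-2d_t\langle\theta^*,E_{t+1}\rangle .$$

Here $\eta e^{-m_t}\le2nd_t$. By (a) and the hypothesis,

$$-\langle\theta^*,E_{t+1}\rangle\le n\big(C\log(1+m_{t+1})+\delta m_{t+1}\big).$$

Summing gives $\|E_t\|^2\le Cn\big(m_t\log(1+m_t)+\delta m_t^2\big)$. ∎

**Existence of $f_\infty$.** Fix a sample on which $G\succeq c_0I$, and let $\theta_\infty$ minimize $\|\theta\|$ subject to $H(\theta)=0$. Interpolating the vectors $e_{y_i}$ shows that $\|\theta_\infty\|^2\le n/c_0$. The optimality conditions give

$$\theta_\infty=\sum_{i,\,l\ne y_i}\mu_{il}(e_{y_i}-e_l)\otimes\phi(x_i),\qquad\mu_{il}\ge0,\qquad\sum\mu_{il}=\|\theta_\infty\|^2 .$$

Thus Lemma B.2(b) applies with $\delta=0$ and $B''=\sum\mu_{il}$. We recover the known convergence $\theta_t/\log t\to\theta_\infty$. In particular $f_\infty=f_{\theta_\infty}$, and its coordinates sum to zero.

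*Proof of Theorem A.2.* Take the splitting and the rate from Lemma A.5. Write $f_\theta=h+u$, where $h$ is the contribution of $\phi_0$ and $u$ is that of $\xi$. Let $v$ be the part of $\theta$ acting on $\xi$. Put $q_\theta=\operatorname{spm}(h)$ and $V=\mathbb E[(1-\|p\|^2)/\gamma]$.

*A lower bound on the norm.* Let $\beta_i=(e_{y_i}-q_\theta(x_i))/\gamma_i$. Expand $\|v-\sum\beta_i\otimes\xi_i\|^2\ge0$, and use Lemma B.1 and (6):

$$
\|\theta\|^2\ge2\sum_i\langle\beta_i,u(x_i)\rangle-\Big\|\sum_i\beta_i\otimes\xi_i\Big\|^2\ge n\hat{\mathbb E}\frac{\|e_y-q_\theta\|^2}{\gamma}-CnH(\theta)-o_P(n).
$$

By the second part of Lemma B.1, uniform convergence applies to the empirical mean. Its population value is $V+\mathbb E_x[\|q_\theta-p\|^2/\gamma]$. Hence, simultaneously for all $\theta$,

$$
\|\theta\|^2/n\ge V+\mathrm{MSE}_p(q_\theta)-CH(\theta)-o_P(1). \tag{7}
$$

*A parameter that attains the bound.* By (A2), choose $w$ with $\|w\|^2=o(n)$ and $\mathbb E\|f_w-p\|^2\to0$. Put $\beta_i^\circ=(e_{y_i}-p(x_i))/\gamma_i$ and $\theta^\circ=w+\sum_i\beta_i^\circ\otimes\xi_i$. Given the inputs, the $\beta_i^\circ$ are independent and centered, so

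$$\mathbb E\Big\|\sum_{j\ne i}\langle\xi_i,\xi_j\rangle\beta_j^\circ\Big\|^2\le Cn\,\mathbb E\langle\xi_1,\xi_2\rangle^2=o(1).$$

It follows that $\sum_i\|f_{\theta^\circ}(x_i)-e_{y_i}\|^2=o_P(n)$. By (A1), a correction of squared norm $o_P(n)$ gives a parameter $\theta^*$ with $f_{\theta^*}(x_i)=e_{y_i}$ for all $i$. Thus $H(\theta^*)=0$. By (6) and the law of large numbers, $\|\theta^*\|^2/n=V+o_P(1)$.

*Conclusion.* Let $\|\theta\|^2\le B'n$ and $a\in(0,1]$. Apply (7) to $\theta^*+a(\theta-\theta^*)$, whose hinge loss is at most $aH(\theta)$. For some positive $\delta_n=o_P(1)$, independent of $\theta$ and $a$,

$$2a\langle\theta^*,\theta-\theta^*\rangle/n\ge-CaH(\theta)-Ca^2-\delta_n .$$

The choice $a=\sqrt{\delta_n}$ verifies the hypothesis of Lemma B.2(b) with $\delta=o_P(1)$. Therefore $\|\bar\theta_t\|^2/n\le V+C\sqrt{r_t}+o_P(1)$. Now (7) and Lemma B.2(a) give $\mathrm{MSE}_p(q_{\bar\theta_t})\le C\sqrt{r_t}+o_P(1)$.

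Finally, (1) shows that the $\xi$-part of $f_t/m_t$ has $\mathbb E_x\|u\|^2=o(1)$, uniformly in $t$. Since sparsemax is $1$-Lipschitz, the theorem follows. ∎

## C When Memorization Cannot Be Undone

*Proof of Theorem A.1.* Letting $t\to\infty$ in Theorem A.2 shows that (i) implies (ii). Sparsemax is monotone, so (ii) implies (iii).

Suppose now that (iii) holds and (S) fails. Along a subsequence, at least $2\varepsilon_0n$ eigenvalues are at least $\varepsilon_0/n$, for some $\varepsilon_0>0$. Since $\sum\lambda_j\le1$,

$$
\text{at least }\varepsilon_0n\text{ eigenvalues lie in }I_0=[\varepsilon_0/n,\ 1/(\varepsilon_0n)]. \tag{8}
$$

Write $f=f_\infty$ and $B=1/c_0$. We work on the event in (A1), where $\|\theta_\infty\|^2\le Bn$. Steps 1–3 use (iii) to bound $\|\theta_\infty\|$ from below. Step 4 uses (8) to obtain a smaller upper bound.

**Step 1: the test logits are nearly a function of $p$.** Let $\mathcal F_n$ be the space of polynomials in $p(x)$ of degree at most $\log n$. Its dimension is $o(n)$. We claim that, along a further subsequence, there are random $g\in\mathcal F_n^K$ with

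$$
\mathbb E_x\min(\|f-g\|,1)=o_P(1). \tag{9}
$$

For $l\ne l'$ and $R\ge1$, consider the functions

$$\mathbf 1\{y=l\}\min\big((f_{\theta,l'}-f_{\theta,l})_+/R,\,1\big),\qquad\|\theta\|^2\le Bn .$$

By contraction, their Rademacher complexity is at most $C/R$. For $\theta=\theta_\infty$ the function vanishes on the training set. Symmetrization and McDiarmid's inequality give

$$\mathbb E_x\big[p_l\,\mathbf 1\{f_{l'}-f_l\ge R\}\big]\le C/R+o_P(1).$$

Realize all sample sizes on one probability space. Pass to a subsequence along which, almost surely, the event in (A1) eventually holds, these error terms vanish for every integer $R$, and $\mathrm{MSE}_p(\Lambda_n\circ f)\to0$. Fix such an outcome. The limit in (A3) puts no mass on the boundary of $\Delta$, and the coordinates of $f$ sum to zero. Hence the laws of $(f(x),p(x))$ are tight.

Let $(Z,\Pi)$ be any weak limit point. It is also a limit point of $(f,\Lambda_n\circ f)$. Therefore $\langle Z-Z',\Pi-\Pi'\rangle\ge0$ almost surely for an independent copy, and the support of $(Z,\Pi)$ is a monotone set. A monotone set-valued map on a Euclidean space has at most one value outside a Lebesgue-null set (Alberti & Ambrosio, 1999). Apply this in the space of vectors with zero sum. Since $\Pi$ has a density, $Z$ is almost surely a Borel function of $\Pi$.

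For every $\varepsilon>0$ there is thus a polynomial map $P$ with $\mathbb E\min(\|Z-P(\Pi)\|,1)<\varepsilon$. The same inequality eventually holds for $(f,p)$ along the convergent subsequence. The limit point was arbitrary, so (9) follows.

**Step 2: transfer to the training set.** Fix $A>1/\varepsilon_0$. Let $\xi$ now be the projection of $\phi$ on the eigenvectors with $\lambda_j<1/(An)$. Write $f=f^>+f^<$, where $f^<$ is the contribution of $\xi$. We claim that

$$
\hat{\mathbb E}\min(\|f^>-g\|,1)\le C/\sqrt A+o_P(1), \tag{10}
$$

with $C$ independent of $A$. Uniform convergence does not give this directly, because $f^>$ ranges over a space whose dimension can be as large as $An$.

It suffices to treat one coordinate of $f$, with parameter $u\in\mathbb H$. Fix a large $A'$, and put $R=A'^4$ and $\varepsilon=A'^{-2}$. Let $\mathcal H$ be spanned by $\mathcal F_n$ and the eigenfunctions with $\lambda_j>A'/n$. Its dimension is at most $2n/A'$ for large $n$.

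For $\|u\|^2\le Bn$, let $u^N$ be the part of the function $\langle u,\phi(\cdot)\rangle$ with eigenvalues at most $A'/n$. Let $u^M$ be the part with eigenvalues in $[1/(An),A'/n]$. In the population norms,

$$\|u^N\|_2\le\sqrt{BA'},\qquad\|u^N-u^M\|_2\le\sqrt{B/A}.$$

We have $f-g=h+u^N$ and $f^>-g=h+u^M$ for some $h\in\mathcal H$. Also $\|u^N-[u^N]_R\|_1\le BA'/R$. By (9) and Chebyshev's inequality, with probability tending to one the pair $(h,u)$ belongs to the nonrandom class

$$\mathcal C=\big\{(h,u):\ h\in\mathcal H,\ \|u\|^2\le Bn,\ \|[h]_R+u^N\|_1\le\varepsilon,\ \mathbb P_x(|h|>R)\le\varepsilon\big\}.$$

For $(h,u)\in\mathcal C$, put $\psi=\min(|[h]_R+u^M|,1)$. Then $\mathbb E_x\psi\le\varepsilon+\sqrt{B/A}$. We now bound the Rademacher complexity of these functions.

Given the sample, partition $\mathcal C$ into at most $\exp(Cn\log A'/A')$ cells, within each of which the functions $[h]_R$ differ by at most $\varepsilon$ in both the empirical and the population $L^1$ norm. Fix a cell and a member $(h_0,u_0)$. Throughout the cell, $\|u^N-u_0^N\|_1\le3\varepsilon$. Interpolating between $L^1$ and $L^2$ gives

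$$\|u^N-u_0^N\|_{4/3}\le(6\varepsilon\sqrt{BA'})^{1/2}\le CA'^{-3/4}.$$

Let $Q(x,x')$ be the kernel of the $L^2$ projection on the eigenfunctions that define $u^M$, and let $W=\frac1n\sum_i\varsigma_iQ(x_i,\cdot)$. Replace $h$ by $h_0$, at a cost $\varepsilon$, and apply contraction. The complexity of the cell is at most

$$
\varepsilon+\mathbb E_\varsigma\sup\frac1n\sum_i\varsigma_i(u^M-u_0^M)(x_i)=\varepsilon+\mathbb E_\varsigma\sup\langle u^N-u_0^N,W\rangle_{L^2}\le\varepsilon+CA'^{-3/4}\,\mathbb E_\varsigma\|W\|_4 .
$$

Since $k(x,x)\le1$, we have $|Q|\le An$ and $\mathbb E_{x'}Q(x,x')^2=Q(x,x)\le An$. Expanding the fourth moment gives $\mathbb E\|W\|_4^4\le3A^2+A^3$.

The supremum of $\frac1n\sum\varsigma_i\psi(x_i)$ over a cell changes by at most $2/n$ when one sign changes. Taking the maximum over cells therefore adds at most $C\sqrt{\log A'/A'}$. Hence

$$\mathbb E\sup_{\mathcal C}(\hat{\mathbb E}-\mathbb E)\psi\le C(A/A')^{3/4}+C\sqrt{\log A'/A'} .$$

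This supremum is nonnegative, because $(0,0)\in\mathcal C$. By the VC bound, the largest difference between the empirical and population probabilities of $\{|h|>R\}$ has mean at most $C/\sqrt{A'}$. Finally,

$$\min(|h+u^M|,1)\le\psi+\mathbf 1\{|h|>R\}.$$

Since $A'$ is arbitrary, Markov's inequality gives (10).

**Step 3: a lower bound on the norm.** Fix $b\in(0,1)$. Put

$$\Gamma(x)=\|\xi(x)\|^2+b,\qquad V_A=\mathbb E\frac{1-\|p\|^2}{\Gamma},\qquad q=\operatorname{spm}(g).$$

Lemma B.1, with $z=f(x_i)$ and $h=g(x_i)$, gives at each training point

$$\langle e_y-q,f^<\rangle\ge\|e_y-q\|^2-\sqrt2\,\|f^>-g\| .$$

Let $\beta_i=(e_{y_i}-q(x_i))/\Gamma(x_i)$ if $\|f^>(x_i)-g(x_i)\|\le1$, and let $\beta_i=0$ otherwise. With $S$ as in Lemma A.4,

$$
\begin{aligned}
\|\theta_\infty\|^2&\ge2\sum_i\langle\beta_i,f^<(x_i)\rangle-\Big\|\sum_i\beta_i\otimes\xi_i\Big\|^2\\
&\ge n\hat{\mathbb E}\frac{\|e_y-q\|^2}\Gamma-\frac{Cn}b\hat{\mathbb E}\min(\|f^>-g\|,1)-\frac{KS}{b^2}.
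\end{aligned}
$$

By uniform convergence over $\mathcal F_n$, the first term is at least $nV_A-o_P(n)$. Use (10) for the second term, and Lemma A.4 with $\delta=1/A$ for the third. With probability at least $0.9-o(1)$,

$$
\|\theta_\infty\|^2/n\ge V_A-C/(b^2\sqrt A), \tag{11}
$$

where $C$ does not depend on $A$ or $b$.

**Step 4: a smaller upper bound.** Let $Y$ and $P$ be the $n\times K$ matrices with rows $e_{y_i}$ and $p(x_i)$. Interpolating $Y$ gives $\|\theta_\infty\|^2\le\operatorname{tr}(Y^\top G^{-1}Y)$. By (A1) and (A2), $\operatorname{tr}(P^\top G^{-1}P)=o_P(n)$.

Given the inputs, the rows of $Y-P$ are independent, centered and bounded. The form $\operatorname{tr}((Y-P)^\top G^{-1}(Y-P))$ thus has variance at most $C\|G^{-1}\|_F^2\le Cn$. Its mean is $\operatorname{tr}(UG^{-1})$, where $U=\operatorname{diag}(1-\|p(x_i)\|^2)$. Bounding the cross term by Cauchy–Schwarz, we get

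$$\|\theta_\infty\|^2\le\operatorname{tr}(UG^{-1})+o_P(n).$$

Let $G_0$ be the Gram matrix of the features with eigenvalues in $I_0$. Let $O$ be the off-diagonal part of the Gram matrix of $\xi$, and let $\Gamma$ also denote $\operatorname{diag}(\Gamma(x_i))$. Then

$$G^{-1}\preceq(G+bI)^{-1}+bc_0^{-2}I,\qquad G+bI\succeq\Gamma+O+G_0\succeq bI,\qquad\Gamma+G_0\succeq bI .$$

Put $\Xi=\Gamma^{-1}-(\Gamma+G_0)^{-1}\succeq0$. The resolvent identity gives

$$
\operatorname{tr}(UG^{-1})\le\operatorname{tr}(U\Gamma^{-1})-\operatorname{tr}(U\Xi)+\frac{bn}{c_0^2}+\frac{\sqrt n\,\|O\|_F}{b^2}.
$$

The first term is $nV_A+o_P(n)$, and $\mathbb E\|O\|_F^2\le n/A$. It remains to bound $\operatorname{tr}(U\Xi)$ from below.

By (8), $\operatorname{tr}G_0\ge\varepsilon_0^2n/2$ with probability tending to one. Also $\mathbb E\operatorname{tr}G_0^2\le n(1+1/\varepsilon_0)$. Apply Markov's inequality, and then the Paley–Zygmund inequality to the eigenvalues of $G_0$. With probability at least $0.9-o(1)$, at least $c_1n$ of them are at least $c_1$, where $c_1\in(0,1)$ depends only on $\varepsilon_0$.

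With $N=\Gamma^{-1/2}G_0\Gamma^{-1/2}$, we have $\Xi=\Gamma^{-1/2}N(I+N)^{-1}\Gamma^{-1/2}$. Since $\Gamma\preceq2I$, at least $c_1n$ eigenvalues of $\Xi$ are at least $c_1/6$. By (A3), there is $a>0$ such that, with probability tending to one, $U_{ii}\ge a$ for all but $c_1n/2$ indices. Eigenvalue interlacing gives

$$\operatorname{tr}(U\Xi)\ge c_2n,\qquad c_2=ac_1^2/12 .$$

The constant $c_2$ does not depend on $A$ or $b$. With probability at least $0.8-o(1)$, we conclude that

$$\|\theta_\infty\|^2/n\le V_A-c_2+b/c_0^2+C/(b^2\sqrt A).$$

Choose $b$ small and then $A$ large. This contradicts (11) on an event of positive probability. ∎

## D The Whole Trajectory for Two Outcomes

The right side of (2) increases from $0$ to $\infty$ with $\omega$, so $\omega$ is well defined. Put

$$A=\log(1+\omega/p),\qquad B=\log(1+\omega/\bar p),\qquad M=A+B .$$

**Lemma D.1.**

*(a) $\partial_sM=\dfrac1{1+\omega}$ and $\partial_s\Psi_s=\dfrac{(2p-1)\omega}{(1+\omega)(1+2\omega)}$.*

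*(b) For $y\in\{0,1\}$, $\ \sigma\big(\Psi_s(p)+(y-p)M\big)=\dfrac{p+\omega y}{1+\omega}$.*

*(c) $\partial_p\Psi_s\ge3/(4p\bar p)$. In particular, $\Psi_s$ is an increasing bijection from $(0,1)$ to $\mathbb R$, and $\partial_p\,\sigma(\Psi_s(p))\ge\frac34e^{-s}$.*

*(d) The functions $\omega$, $M$ and $\sigma(\Psi_s)$ extend continuously to $p\in\{0,1\}$, with values $0$, $s$ and $p$. For $p\in(0,1)$, $\Psi_s(p)/\log s\to2p-1$ as $s\to\infty$.*

*Proof.* (a) Let $D=(p+\omega)(\bar p+\omega)$. The derivatives of $s$, $M$ and $\Psi$ with respect to $\omega$ are $(1+\omega)(1+2\omega)/D$, $(1+2\omega)/D$ and $(2p-1)\omega/D$. Dividing gives the claim. It follows that $M\le s$ and $|\Psi_s-\log(p/\bar p)|\le s$.

(b) We have $\Psi_s+\bar pM=\log\frac{p+\omega}{\bar p}$ and $\Psi_s-pM=\log\frac p{\bar p+\omega}$.

(c) Since $\Psi_s(\bar p)=-\Psi_s(p)$, assume $p\ge1/2$. Then $0\le\partial_s\Psi_s\le1/5$. At fixed $\omega$,

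$$\partial_p\Psi=\frac1{p\bar p}+(A-1+e^{-A})+(B-1+e^{-B})\ge\frac1{p\bar p}+(B-1)_+,$$

$$\partial_ps=B-A+\frac p{\bar p}(1-e^{-B})-\frac{\bar p}p(1-e^{-A})\le B+\frac1{\bar p}.$$

By the chain rule, the derivative at fixed $s$ is at least

$$\frac1{p\bar p}+(B-1)_+-\frac15\Big(B+\frac1{\bar p}\Big)\ge\frac1{p\bar p}-\frac15-\frac1{5\bar p}\ge\frac3{4p\bar p}.$$

The last claim uses $\sigma'(z+a)\ge e^{-|a|}\sigma'(z)$.

(d) From $M\le s$ we get $\omega\le\min(p,\bar p)(e^s-1)$. Together with (a), this gives the extensions. The limit follows from (3), because $\omega\sim s/2$. ∎

*Proof of Theorem A.3.* The difference of the two class parameters follows gradient descent, with step $2\eta$, on the $\frac14$-smooth loss $\ell(z,y)=\log(1+e^z)-yz$. In Steps 1–3, $\theta_t$ denotes this difference. We also rename $2\eta$ as $\eta$, and rescale $\tau_t$, $\tau_*$ and $T$ accordingly, so that $s=\gamma\tau_t$. All error terms in these steps are uniform over $\tau_t\le T$.

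Use the splitting associated with $\gamma$. We have $\theta_t=\sum_i\alpha_i^t\phi(x_i)$ with $|\alpha_i^t|\le T$. Inequality (5) with $u=0$ gives $\|\theta_t\|^2\le2n\tau_t$. Let $h_t$ be the contribution of $\phi_0$ to $F_t$. By (6) and (1),

$$
\hat{\mathbb E}|F_t-h_t-\gamma\alpha^t|=o_P(1),\qquad\mathbb E_x(F_t-h_t)^2=o(1). \tag{12}
$$

For each $\tau$, define the following functions of $(x,y)$, with $s=\gamma(x)\tau$:

$$u^\circ=(y-p)M,\qquad\alpha^\circ=u^\circ/\gamma,\qquad\rho=\frac{y-p}{1+\omega},\qquad a=y-\rho=\frac{p+\omega y}{1+\omega}.$$

By Lemma D.1, $\partial_\tau\alpha^\circ=\rho$ and $a=\sigma(\Psi_s(p)+u^\circ)$. Also $\mathbb E[\rho\mid x]=0$. All four functions are uniformly continuous in $(\tau,p,\gamma)$. We will compare $\theta_t$ with

$$\theta^\circ(\tau)=\Big(0,\ \sum_i\alpha_i^\circ\xi_i\Big).$$

Let $\operatorname{Ent}$ be the binary entropy, and put $\mathcal L(\tau)=\mathbb E[\operatorname{Ent}(a)-\rho u^\circ]$. For every real $z$,

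$$
\ell(z,y)=\operatorname{Ent}(a)-\rho z+\mathrm{KL}(a\,\|\,\sigma(z)). \tag{13}
$$

Fix $\varepsilon\in(0,\tau_*)$, and choose $R$ with $e^{T-R}\le\varepsilon$. Since $\ell$ is monotone in $z$, for $|u|\le T$ we have

$$
\ell([z]_R+u,y)\le\ell(z+u,y)+\varepsilon . \tag{14}
$$

**Step 1: two bounds on the loss.** Conditioning on $x$ in (13) gives $\mathbb E\,\ell(\Psi_s(p)+u^\circ,y)=\mathcal L(\tau)$. Inputs with $p\in\{0,1\}$ contribute zero to both sides.

The function $[\Psi_{\gamma\tau}(p)]_R$ is continuous in $(\tau,p,\gamma)$. Partition $[0,T]$ into finitely many intervals on which it varies by at most $\varepsilon$, uniformly in $(p,\gamma)$. For the $j$th interval, learnability gives $w_j$ with $\|w_j\|^2=o(n)$ that approximates this function at one time in the interval. Use (6), (14), and the fact that $\ell$ is $1$-Lipschitz. For $\tau$ in the $j$th interval,

$$
L(\theta^\circ(\tau)+w_j)\le\mathcal L(\tau)+2\varepsilon+o_P(1). \tag{15}
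$$

In the other direction, (12) and (14) give

$$
L(\theta_t)\ge\hat{\mathbb E}\,\ell([h_t]_R+\gamma\alpha^t,y)-\varepsilon-o_P(1). \tag{16}
$$

Insert (13) at time $\tau_t$ and drop the KL term. Uniform convergence gives $\hat{\mathbb E}\,\rho[h_t]_R=o_P(1)$. Hence

$$
L(\theta_t)+\hat{\mathbb E}\,\gamma\rho(\alpha^t-\alpha^\circ)\ge\mathcal L(\tau_t)-\varepsilon-o_P(1). \tag{17}
$$

**Step 2: the iterates follow $\theta^\circ$.** Let $E_t=\theta_t-\theta^\circ(\tau_t)$, and let $\tau_t$ lie in the $j$th interval. Apply (5) with $u=\theta^\circ(\tau_t)+w_j$:

$$
\begin{aligned}
\|E_{t+1}\|^2\le{}&\|E_t\|^2+2\langle\theta_{t+1}-\theta_t,w_j\rangle+2\eta\big(L(u)-L(\theta_{t+1})\big)\\
&-2\langle\theta^\circ(\tau_{t+1})-\theta^\circ(\tau_t),E_{t+1}\rangle .
\end{aligned}
$$

Since $\partial_\tau\alpha^\circ=\rho$, equation (6) shows that the last inner product equals

$$\eta\big(\hat{\mathbb E}\,\gamma\rho(\alpha^{t+1}-\alpha^\circ)+o_P(1)\big),$$

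with $\rho$ and $\alpha^\circ$ evaluated at $\tau_{t+1}$. By (15), (17) and the uniform continuity of $\mathcal L$,

$$\|E_{t+1}\|^2\le\|E_t\|^2+2\langle\theta_{t+1}-\theta_t,w_j\rangle+2\eta(3\varepsilon+o_P(1)).$$

The middle terms telescope to $o(n)$ on each of the finitely many intervals. Thus $\|E_t\|^2\le6\varepsilon Tn+o_P(n)$. Since $E_t$ does not depend on $\varepsilon$, we get $\|E_t\|^2=o_P(n)$. By (6),

$$
\hat{\mathbb E}|\gamma\alpha^t-u^\circ|=o_P(1). \tag{18}
$$

**Step 3: the predictions.** Let $\tau_t\in[\tau_*,T]$, $t'=t-\lfloor\varepsilon n/\eta\rfloor$, and $u=\theta^\circ(\tau_t)+w_j$. By Step 2 and (6), $\|\theta_{t'}-u\|\le(\varepsilon+o_P(1))\sqrt n$. Sum (5) from $t'$ to $t$ and use (15):

$$L(\theta_t)\le L(u)+\frac{\|\theta_{t'}-u\|^2}{2\eta(t-t')}\le\mathcal L(\tau_t)+3\varepsilon+o_P(1).$$

On the other hand, (16), (18), uniform convergence and (13) give

$$L(\theta_t)\ge\mathcal L(\tau_t)+\mathbb E_{x,y}\mathrm{KL}\big(a\,\|\,\sigma([h_t]_R+u^\circ)\big)-\varepsilon-o_P(1).$$

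By Pinsker's inequality,

$$\mathbb E_{x,y}\big(a-\sigma([h_t]_R+u^\circ)\big)^2\le2\varepsilon+o_P(1).$$

Uniform convergence gives the same bound for $\hat{\mathbb E}$. Removing the clipping changes the sigmoid by at most $\varepsilon$, and $\varepsilon$ is arbitrary. With (12) and (18), this proves the statement about training predictions.

For the test predictions, use (12) and

$$|\sigma(\Psi_s(p))-\sigma(h_t)|\le e^T\,|\sigma(\Psi_s(p)+u^\circ)-\sigma(h_t+u^\circ)|.$$

Lemma D.1(c) then shows that $\Psi_s^{-1}(F_t)$ is consistent uniformly over $\tau_t\in[\tau_*,T]$.

**Step 4: late times.** As $\tau_t\to\infty$, $\log s/m_t\to1$ uniformly in $x$. By Lemma D.1(d) and monotonicity, $\Psi_s^{-1}(m_tz)$ converges, uniformly in $z$, to $(1+z)/2$ clipped to $[0,1]$. This limit is binary sparsemax. Assumption (A2) holds by hypothesis, so Theorem A.2 gives

$$\sup_{\tau_t\ge T}\mathbb E_x(\Psi_s^{-1}(F_t)-p)^2\le b_T+o_P(1),$$

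where $b_T\to0$ as $T\to\infty$. Combining this with Step 3 completes the proof. ∎

**Remark D.2.** Early stopping does not need (S). This is the standard argument (compare Ji et al., 2021). Let $K=2$, and suppose that continuous functions of $p$ are learnable. If $\tau_t\to0$, then $\|\theta_t\|^2\le2n\tau_t=o(n)$. By symmetrization and contraction, the test loss is at most $L(\theta_t)+o_P(1)$. By (5), $L(\theta_t)\le L(w)+\|w\|^2/(2n\tau_t)$, where we take $w$ to approximate $[\log(p/\bar p)]_R$. If $R\to\infty$ and $\tau_t\to0$ slowly enough, the excess test loss is $o_P(1)$. Pinsker's inequality then shows that $\sigma(F_t)$ is consistent.

## E Infinitely Wide ReLU Networks

*Proof of Corollary 7.1.* Let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=\frac1\pi+\int_0^u\kappa_0$. Before normalization, the tangent kernel with $l$ hidden layers is $\Theta_l$, where

$$\Sigma_0=\Theta_0=u,\qquad\Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad\Theta_l=\Sigma_l+\Theta_{l-1}\,\kappa_0(\Sigma_{l-1}).$$

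All these power series have nonnegative coefficients. Those of $\kappa_1$ are positive in degree one and in every even degree. Coefficient by coefficient, $\Sigma_2\ge\kappa_1^2/(2\pi)$ and $\Theta_l\ge\Theta_{l-1}/2$. Hence $\kappa(u)=\sum_jb_ju^j$, with every $b_j>0$ and $\sum b_j=1$. In model (4),

$$
k(x,x')=\sum_{i,j\ge0}b_{i+j}\binom{i+j}j\nu^i(1-\nu)^j\langle z,z'\rangle^i\langle\zeta,\zeta'\rangle^j, \tag{19}
$$

and every term is a positive semidefinite kernel. We use the bound $\mathbb E\langle\zeta,\zeta'\rangle^{2j}\le C_jd^{-j}$.

**Assumption (A1).** Fix $j$ with $n^2d^{-j}\to0$. The matrix $(\langle\zeta_a,\zeta_{a'}\rangle^j)_{a,a'}$ differs from the identity by $o_P(1)$ in Frobenius norm. The term $(0,j)$ of (19) gives (A1).

**Learnability.** By the terms $(i,0)$, each fixed polynomial in $z$ is represented with a norm that is bounded in $d$. Polynomials are dense in $L^2$ of the law of $z$. Hence every fixed bounded measurable function of $z$ is learnable.

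**Failure of (S).** Suppose that $n/d^j$ has a limit in $(0,\infty)$ along a subsequence. The $\binom dj$ products of $j$ distinct coordinates of $\zeta$ are orthogonal, with second moments of order $d^{-j}$. The term $(0,j)$ therefore has at least $cd^j$ eigenvalues that are at least $cd^{-j}$. So does $k$, and (S) fails.

**Validity of (S).** Suppose that $n/d^\ell\to\infty$ and $n/d^{\ell+1}\to0$. Let $J\to\infty$ slowly, and divide (19) into three kernels.

- The terms with $j\le\ell$ and $i\le J$ have total rank at most $(J+1)^r(d+1)^\ell=o(n)$.
- The terms with $j\le\ell$ and $i>J$ have trace $o(1)$.
- The terms with $j>\ell$ have constant diagonal $\gamma$, as given in part (b). The sum of their squared eigenvalues is at most $\mathbb E\langle\zeta,\zeta'\rangle^{2\ell+2}=o(1/n)$.

If $\varepsilon_n\to0$ slowly enough, the eigenvalues of the last two kernels that exceed $\varepsilon_n/n$ have sum $o(\varepsilon_n)$. There are therefore only $o(n)$ of them. Moving these components to the first kernel gives a splitting with $\mathbb E|\gamma-\|\xi\|^2|\to0$. A splitting implies (S), by Weyl's inequality.

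Part (b) now follows from Theorem A.3. For part (a), suppose that no ratio $n/d^j$ has a limit point in $(0,\infty)$. Since $n\le d^{O(1)}$, every subsequence has a further subsequence with $n/d^\ell\to\infty$ and $n/d^{\ell+1}\to0$ for some $\ell$. Thus (S) holds exactly under the stated condition, and Theorem A.1 completes the proof. ∎
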